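# Minimax signal strength for covariate selection in semiparametric hazard regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small a non-zero coefficient can be if covariates are to be selected consistently in a hazard model with a known link, a parametric part and a time-dependent nonparametric part. Bunea and McKeague proved consistency for a fixed coefficient vector of fixed dimension when the nonparametric part has known Besov smoothness $\alpha>1/2$. We give a procedure that is uniformly consistent for every $\alpha>0$, with the number $q$ of candidates allowed to exceed the sample size $n$. If the link has Hölder smoothness $\gamma$ and $q$ grows polynomially, it detects coefficients of order $n^{-\kappa}$, up to logarithms, where $\kappa=\min\{1/2,\,2\alpha,\,\gamma\alpha/(2\alpha+1)\}$. Lower bounds show that none of the three terms can be improved.

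*Key words and phrases.* Besov space, Cox model, moment matching, support recovery, time-varying coefficients.

## 1 Introduction

A covariate selection rule is consistent if it retains exactly the relevant covariates with probability tending to one. Consistency at a fixed parameter does not tell us how weak an effect the rule can find. In sparse parametric regression with $q$ candidates, the critical size of a coefficient is $\sqrt{\log q/n}$. When the model also contains unknown functions, the critical size may be larger.

We consider this question for the conditional hazard function

$$
h(t,x,z)=\psi\big(\beta^Tx+f(t)^Tz\big). \tag{1.1}
$$

Here the link $\psi$ is known, while $\beta\in\mathbb R^q$ and the $\mathbb R^p$-valued function $f$ are unknown. The object of interest is $I_0=\{j:\beta_j\ne0\}$. The identity link gives the model of McKeague and Sasieni (1994), and the exponential link gives that of Martinussen et al. (2002).

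Bunea and McKeague (2005, Theorem 2) showed that a penalized sieve likelihood recovers $I_0$ when $q$ and $\beta$ are fixed, $\psi$ and $\psi^{-1}$ are Lipschitz, and $f$ has known Besov smoothness $\alpha\in(1/2,1]$. As in Bunea (2004), the penalty has to dominate the squared approximation error of the sieve. Both the penalty and their rate for $\hat\beta$ correspond to coefficients of size $n^{-\alpha/(2\alpha+1)}\sqrt{\log n}$.

Other results concern particular links. Fan and Li (2002) and Bradic et al. (2011) treat the Cox model, and Lin and Lv (2013) the additive model. The last two papers allow high dimension and growing sparsity, but in all three the only unknown function is a baseline hazard that can be eliminated. The closest high-dimensional result known to us is that of Honda and Yabe (2017) for the Cox model with time-varying coefficients. Their method also identifies which coefficients vary. It assumes two continuous derivatives and signals larger than $n^{-2/5}\sqrt{\log n}$.

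We show that, for bounded $|I_0|$, the problem is governed by the exponent

$$
\kappa=\min\{1/2,\nu\},\qquad \nu=\min\Big\{2\alpha,\ \frac{\gamma\alpha}{2\alpha+1}\Big\}, \tag{1.2}
$$

where $\gamma$ is the smoothness of the link. Every $\alpha>0$ is allowed, and $\kappa>\alpha/(2\alpha+1)$ as soon as $\gamma>1$. For smooth links and $\alpha>1/4$, the critical signal has exactly the parametric order $\sqrt{\log q/n}$. In the other direction, we construct known links of smoothness $\gamma$ for which no procedure improves on (1.2).

Several of the tools are borrowed. Our initial estimator uses the pointwise adaptation rule of Lepski et al. (1997). Its first correction is a least squares estimator in the style of Aalen (1980), related to the one-step estimators of Martinussen et al. (2002). Tian et al. (2005) also estimate constant effects by averaging over time. Quadratic corrections go back to Bickel and Ritov (1988) and Birgé and Massart (1995); see also Robins et al. (2008). The interplay between the smoothness of a functional and that of its argument was studied in white noise by Ibragimov et al. (1986). Our lower bounds use moment matching, as in Lepski et al. (1999), Cai and Low (2011) and Han et al. (2020). The additional difficulty here is that both priors must stay within (1.1), with $\beta$ constant in time and with different supports.

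Section 2 describes the procedure and gives the main results, Theorems 2 and 3. Section 3 discusses particular links and the cases left open. The remaining proofs are in Section 4.

## 2 Covariate selection

### 2.1 Preliminaries

We rescale the follow-up period to $[0,1]$. The survival time $T$ has hazard (1.1) and is independent of the censoring time $T^c$ given $(X,Z)$. The data are $n$ independent copies of $(X,Z,N,Y)$, where

$$
N(t)=1\{T\le t,\ T\le T^c\},\qquad Y(t)=1\{\min(T,T^c)\ge t\}.
$$

For $J\subseteq\{1,\dots,q\}$, let $W_J$ be the column vector formed by $(X_j)_{j\in J}$ and $Z$. The symbol $|\cdot|$ denotes Euclidean norm, cardinality or length.

Fix $a<b$, $L\ge1$, $\alpha\in(0,1]$, $\gamma\in[1,3]$ and positive integers $p,s$. The dimension $q$ and the distribution of the data may depend on $n$.

**CONDITIONS**

(B1) $a\le\beta^Tx+f(t)^Tz\le b$ for all $t$ and all $(x,z)$ in the support of $(X,Z)$.

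(B2) $\psi$ is positive and increasing on $[a,b]$, and $\psi$ and $\psi^{-1}$ are Lipschitz. The derivative of $\psi$ of order $\lceil\gamma\rceil-1$ is Hölder with exponent $\gamma+1-\lceil\gamma\rceil$.

(B3) $P(T^c\ge1\mid X,Z)\ge1/L$.

(B4) The eigenvalues of $E(W_JW_J^T)$ are at least $1/L$ whenever $|J|\le2s$.

(B5) $\int_0^{1-u}|f(t+u)-f(t)|^2dt\le L^2u^{2\alpha}$ for $0<u<1$.

(B6) The components of $X$ and $Z$ are bounded by $L$ in absolute value, and $|I_0|\le s$.

Conditions A1–A7 of Bunea and McKeague imply these, with $\gamma=1$, $s=q$ and some $L$. Indeed, their A4 and A5 require $\mathrm{Var}(X\mid Z)$ and $\mathrm{Var}(Z\mid X)$ to be positive definite, which excludes any linear relation among the covariates and so gives B4. Condition B5 describes their Besov space $B^\alpha_\infty(L^2)$ through first differences. If second differences are used at $\alpha=1$, then B5 holds for every $\alpha<1$. Unlike A5, Condition B4 permits a constant component in $Z$.

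For a given link, let $\mathcal P(\rho)$ be the class of distributions satisfying these conditions with $|\beta_j|\ge\rho$ for all $j\in I_0$. The minimax probability of incorrect selection is

$$
R_n(\rho)=\inf_{\tilde I}\ \sup_{P\in\mathcal P(\rho)}P(\tilde I\ne I_0),
$$

where the infimum is over all selection rules. Positive constants $c,C,c_0,C_0,\dots$ depend only on $\psi,a,b,L,\alpha,\gamma,p,s$. The values of $c$ and $C$ may change from line to line.

### 2.2 Sieves and selection criterion

Let $n\ge3$, and form three disjoint groups of $\lfloor n/3\rfloor$ individuals. Write $\mathbb P_g$ for the average over group $g$. For each $J$ with $|J|\le2s$ we construct an estimator $\hat\beta^J$, abbreviating $W_J$ to $W$.

Choose a tuning parameter $\ell\in[1,n]$, and define the integer $m$ by $2^m\le n/\ell<2^{m+1}$. For $0\le j\le m$, let $B_j(t)$ be the dyadic interval of length $2^{-j}$ containing $t$, and put $\sigma_j=(2^j\ell/n)^{1/2}$. Let

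$$
\Theta=\{u:\ a\le u^TW_i\le b,\ i=1,\dots,n\}.
$$

If $\Theta$ is empty, set $\hat\beta^J=0$. Otherwise let $\Psi$ be a primitive of $\psi$, and let $\hat\theta_j(t)$ be the minimizer over $\Theta$, of least norm, of the convex contrast

$$
\mathcal L_B(u)=\frac1{|B|}\,\mathbb P_1\int_B\big\{Y(v)\Psi(u^TW)\,dv-u^TW\,dN(v)\big\},\qquad B=B_j(t).
$$

The initial estimator is $\tilde\theta(t)=\hat\theta_{\hat\jmath(t)}(t)$, where

$$
\hat\jmath(t)=\min\big\{j:\ |\hat\theta_j(t)-\hat\theta_{j'}(t)|\le4\sigma_{j'}\ \text{ for all } j\le j'\le m\big\}.
$$

It is constant on the dyadic intervals of level $m$. Put $\tilde r(t)=\tilde\theta(t)^TW$, which lies in $[a,b]$ for every individual.

The other two groups are used to remove bias. Let $\Sigma_g(t)=\mathbb P_g\{Y(t)WW^T\}$, with Moore–Penrose inverse $\Sigma_g(t)^+$. If $\gamma>1$, define for $g=2,3$

$$
dA_g(t)=\Sigma_g(t)^+\,\mathbb P_g\Big[\frac{W}{\psi'(\tilde r(t))}\big\{dN(t)-Y(t)\psi(\tilde r(t))\,dt\big\}\Big].
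$$

If $\gamma>2$, define also

$$
Q_t(u,v)=\Sigma_2(t)^+\,\mathbb P_2\Big[Y(t)W\frac{\psi''(\tilde r(t))}{2\psi'(\tilde r(t))}(u^TW)(v^TW)\Big],\qquad V(t)=2^m\int_{B_m(t)}dA_3 .
$$

Then $\hat\beta^J$ consists of the coordinates indexed by $J$ of

$$
\hat\vartheta=\int_0^1\tilde\theta(t)\,dt+1_{\{\gamma>1\}}\int_0^1dA_2(t)-1_{\{\gamma>2\}}\int_0^1Q_t\big(V(t),dA_2(t)\big). \tag{2.1}
$$

We judge a subset $I$ by the largest estimated coefficient that it omits:

$$
\Gamma_n(I)=\max\big\{|\hat\beta^J_j|:\ J\supseteq I,\ |J|\le2s,\ j\in J\setminus I\big\},
$$

with $\max\emptyset=0$. For a penalty level $\lambda>0$, the selected subset is

$$
\hat I\in\arg\min_{|I|\le s}\{\Gamma_n(I)+\lambda|I|\}. \tag{2.2}
$$

### 2.3 Consistency of the selection

The analysis of (2.2) only requires control of $\hat\beta^J$ when $J$ contains $I_0$. With $\nu$ as in (1.2), put

$$
b_n=(\ell/n)^\nu\quad\text{if }\gamma\ne2+4\alpha,\qquad b_n=(\ell/n)^\nu\log n\quad\text{if }\gamma=2+4\alpha .
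$$

**Theorem 1** *Assume B1–B6. If $J\supseteq I_0$, $|J|\le2s$ and $0<y\le1$, then*

$$
P\big(|\hat\beta^J-\beta_J|>y+Cb_n\big)\le C\big(e^{-cny^2}+ne^{-c\ell}\big).
$$

This leads to the selection theorem.

**Theorem 2** *Let $\psi$ satisfy B2. There is a constant $C_0$ such that, whenever*

$$
C_0\log(nq)\le\ell\le n\qquad\text{and}\qquad C_0\Big(\sqrt{\frac{\log(2q)}n}+b_n\Big)\le\lambda\le1,
$$

*we have*

$$
\sup_{P\in\mathcal P((s+2)\lambda)}P(\hat I\ne I_0)\le C\big(e^{-cn\lambda^2}+e^{-c\ell}\big).
$$

**Proof** There are at most $(2q)^{2s}$ sets $J\supseteq I_0$ with $|J|\le 2s$. Apply Theorem 1 to each, with $y=\lambda/4$. If $C_0$ is large enough, then outside an event of the stated probability, $|\hat\beta^J-\beta_J|\le\lambda/2$ for all of them. The criterion (2.2) at $I_0$ is then at most $\lambda(|I_0|+1/2)$. We compare this with its value at any other $I$ with $|I|\le s$.

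1. If $I\supsetneq I_0$, the penalty alone is at least $\lambda(|I_0|+1)$.

2. If some $j\in I_0$ is missing from $I$, take $J=I\cup I_0$. Then $\Gamma_n(I)\ge|\beta_j|-\lambda/2\ge\lambda(s+3/2)$.

Hence $I_0$ is the unique minimizer. ∎

**Corollary 1**

1. *Fix a distribution satisfying B1–B6 for some $\alpha>0$. With $\ell=\log^2n$ and $\lambda=1/\log n$, we have $P(\hat I\ne I_0)\to0$.*
2. *If $\log q=O(\log n)$ and $\rho\big/\{\sqrt{\log(2q)/n}+n^{-\nu}\log^3n\}\to\infty$, then $R_n(\rho)\to0$.*
3. *If $\nu>1/2$, $\log q=o(n)$ and $\rho\big/\sqrt{\log(2q)/n}\to\infty$, then $R_n(\rho)\to0$.*

**Proof** In part 1 the hypotheses of Theorem 2 hold for all large $n$. For the other parts take $\lambda=\min\{1,\rho/(s+2)\}$. In part 2 take $\ell=\log^2n$; since $\nu\le1$, we have $b_n\le n^{-\nu}\log^3n$. In part 3 take $\ell=C_0\log(nq)$. Here $2+4\alpha>3\ge\gamma$, so $b_n=(\ell/n)^\nu\le C\sqrt{\log(2q)/n}$. ∎

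Part 1 gives the conclusion of Theorem 2 of Bunea and McKeague, for the rule (2.2), without the restriction $\alpha>1/2$ and without knowledge of $\alpha$. Also, in the setting of Theorem 2 with $n\lambda^2\to\infty$, Theorem 1 for $J=I_0$ shows that the post-selection estimator $\hat\beta^{\hat I}$ has error $O_P(n^{-1/2}+b_n)$.

### 2.4 Optimality of the selection

The next theorem applies to all selection rules, including those that know $\alpha$ and the covariate distribution.

**Theorem 3** *Let $q\ge s\ge2$, and let $L$ exceed a suitable absolute constant.*

1. *For every link satisfying B2 there is $c>0$ such that $R_n(c\sqrt{\log q/n})\ge1/10$ whenever $\log q\le n$.*
2. *For every $\gamma\in[1,3]$ there is a link on $[-1/2,3]$, satisfying B2 and depending only on $\gamma$, with the following property. If $\alpha\le1/2$ or $p\ge4$, then*
$$
\liminf_{n\to\infty}R_n\big(n^{-\nu}(\log n)^{-8}\big)\ge1/2 .
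$$
3. *For the exponential link on $[-1,1]$, if $\alpha\le1/2$ and $\nu'>2\alpha$, then $\liminf_{n\to\infty}R_n(n^{-\nu'})\ge1/2$.*

Thus, when $q$ grows at most polynomially and either $\alpha\le1/2$ or $p\ge4$, the critical signal for the least favourable link of smoothness $\gamma$ is $n^{-\kappa}$, up to powers of $\log n$. When $\nu>1/2$ it has exact order $\sqrt{\log q/n}$, for every link and every $p$.

## 3 Examples

For the exponential link we may take $\gamma=3$, so that $\kappa=\min\{1/2,2\alpha\}$. Parts 1 and 3 of Theorem 3 show that this is the minimax exponent for that link, for all $\alpha$ and $p$. In particular, assuming more than three derivatives of the link would not improve (1.2).

For $\gamma=1$ we have $\kappa=\alpha/(2\alpha+1)$. Bunea and McKeague regard the approximation error in their penalty as inherent in the semiparametric problem. Under B1–B6 with $p\ge4$, the corresponding signal level is indeed unavoidable for some Lipschitz links. It can be improved by a power of $n$ for every link with a Hölder continuous derivative.

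**Table 1.** Exponents of $1/n$, ignoring logarithms.

| $\gamma$ | $\alpha$ | Rate for $\hat\beta$ in Bunea and McKeague | $\kappa$ |
|---|---|---|---|
| 1 | 3/4 | 3/10 | 3/10 |
| 3/2 | 3/4 | 3/10 | 9/20 |
| 2 | 3/4 | 3/10 | 1/2 |
| 2 | 1/3 | not covered | 2/5 |
| 3 | 1/3 | not covered | 1/2 |
| 3 | 1/8 | not covered | 1/4 |

The results have three limitations.

- The bound $s$ on $|I_0|$ is fixed.
- We have no matching lower bound when $p\le3$, $\alpha>1/2$ and $\gamma<1+1/(2\alpha)$ all hold.
- The lower bounds concern the least favourable design allowed by B4. The design used in part 2 for $\alpha\le1/2$ also satisfies Condition A4 of Bunea and McKeague. Those used for $\alpha>1/2$ and in part 3 do not.

## 4 Proofs

Let $M_i(t)=N_i(t)-\int_0^tY_i(v)h(v,X_i,Z_i)\,dv$. Let $\mathcal F^g_t$ be generated by all covariates, all data outside group $g$, and the history of group $g$ up to time $t$. The $M_i$ in group $g$ are orthogonal $\mathcal F^g_t$-martingales without common jumps (Andersen et al., 1993, Chapters II and III).

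Bernstein's inequality (van de Geer, 1995, Lemma 2.1) states that a martingale $S$ with $S(0)=0$, jumps bounded by $d$ and $\langle S\rangle(1)\le v$ satisfies $P(|S(1)|\ge x)\le2\exp\{-x^2/(2v+2dx)\}$. Consequently, if the $H_i$ are $\mathcal F^g_t$-predictable vectors bounded by a constant, $B$ is an interval and $0<y\le1$, then

$$
P\Big(\Big|\mathbb P_g\int_BH\,dM\Big|>y|B|\Big)\le C\exp(-cn|B|y^2). \tag{4.1}
$$

### 4.1 Proof of Theorem 1

Put $\theta(t)=(\beta_J^T,f(t)^T)^T$ and $D=\theta-\tilde\theta$. By B1, $\theta(t)\in\Theta$ for all $t$.

Since $E\{Y(1)\mid X,Z\}\ge L^{-1}e^{-\psi(b)}$, Condition B4 bounds the eigenvalues of $E\Sigma_g(1)$ below by some $2c_0>0$. Let $\mathcal E$ be the event that the eigenvalues of $\Sigma_g(1)$ are at least $c_0$ for $g=1,2,3$. Hoeffding's inequality, applied to each entry, gives $P(\mathcal E^c)\le Ce^{-cn}$. On $\mathcal E$ the same eigenvalue bound holds for every $\Sigma_g(t)$. Moreover $c_0|u|^2\le\max(a^2,b^2)$ for $u\in\Theta$, so $|D|\le C$.

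Define $\omega_j(t)=2^j\int_{B_j(t)}|\theta(v)-\theta(t)|\,dv$. By Jensen's inequality and B5,

$$
\int_0^1\omega_j^2\le2^j\iint_{|v-t|\le2^{-j}}|f(v)-f(t)|^2\,dv\,dt\le2L^22^{-2\alpha j}. \tag{4.2}
$$

**Lemma 1** *With probability at least $1-Cne^{-c\ell}$, the event $\mathcal E$ occurs and $\int_0^1|D|^\gamma\le Cb_n$.*

**Proof** On $\mathcal E$, the Lipschitz property of $\psi^{-1}$ gives

$$
\{\nabla\mathcal L_B(u)-\nabla\mathcal L_B(u')\}^T(u-u')\ge c|u-u'|^2,\qquad u,u'\in\Theta .
$$

For $B=B_j(t)$, optimality gives $\nabla\mathcal L_B(\hat\theta_j(t))^T(\hat\theta_j(t)-\theta(t))\le0$. Therefore

$$
|\hat\theta_j(t)-\theta(t)|\le C|\nabla\mathcal L_B(\theta(t))|\le C_1\omega_j(t)+C_12^j\Big|\mathbb P_1\int_BW\,dM\Big|
$$

for some $C_1\ge1$. Apply (4.1) with $y=\sigma_j/C_1$ to each of the at most $2n$ dyadic intervals. With the probability stated in the lemma, $\mathcal E$ occurs and

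$$
|\hat\theta_j(t)-\theta(t)|\le C_1\omega_j(t)+\sigma_j\qquad\text{for all }t\text{ and all }j\le m .
$$

We work on this event. Suppose that $C_1\omega_{j'}(t)\le\sigma_{j'}$ for all $j\le j'\le m$. The error at each such level is then at most $2\sigma_{j'}$, so $\hat\jmath(t)\le j$ and $|D(t)|\le6\sigma_j$. By (4.2) and Markov's inequality,

$$
\mathrm{Leb}\{|D|>6\sigma_j\}\le C\sum_{j'=j}^m2^{-2\alpha j'}\sigma_{j'}^{-2}\le C(y_0/\sigma_j)^{2+4\alpha},
$$

where $y_0=(\ell/n)^{\alpha/(2\alpha+1)}\ge\sigma_0$. For $6y_0\le y\le\sup|D|$, choose the largest $j\le m$ with $6\sigma_j\le y$. Since $\sigma_{j+1}=\sqrt2\sigma_j$, $\sigma_m>2^{-1/2}$ and $|D|\le C$, we have $\sigma_j\ge cy$. Thus

$$
\int_0^1|D|^\gamma\le C\int_0^Cy^{\gamma-1}\min\{1,(y_0/y)^{2+4\alpha}\}\,dy .
$$

The right side is at most $Cy_0^{\min(\gamma,\,2+4\alpha)}$, with an extra factor $\log n$ when $\gamma=2+4\alpha$. This is $Cb_n$. ∎

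For $\gamma=1$ we have $\hat\vartheta-\int\theta=-\int D$, and the theorem follows from Lemma 1.

Suppose now that $\gamma>1$. Replace $\Sigma_g(t)^+$ by zero whenever $\Sigma_g(t)$ has an eigenvalue below $c_0$. This preserves predictability and changes nothing on $\mathcal E$. Write $dA_g=\mu_g\,dt+dS_g$, where

$$
\mu_g(t)=\Sigma_g(t)^+\mathbb P_g\Big[Y(t)W\,\frac{\psi(\tilde r(t)+D(t)^TW)-\psi(\tilde r(t))}{\psi'(\tilde r(t))}\Big],
$$

$$
dS_g(t)=\Sigma_g(t)^+\mathbb P_g\Big[\frac{W\,dM(t)}{\psi'(\tilde r(t))}\Big].
$$

Both arguments of $\psi$ lie in $[a,b]$. Hence $\mu_g$, the integrand of $S_g$ and, for $\gamma>2$, the bilinear map $Q_t$ are bounded by constants on the whole sample space. On $\mathcal E$, Taylor's formula gives

$$
\mu_g=D+O\big(|D|^{\min(\gamma,2)}\big),\qquad\text{and}\qquad \mu_2=D+Q_t(D,D)+O(|D|^\gamma)\ \text{ if }\gamma>2. \tag{4.3}
$$

If $1<\gamma\le2$, then $\hat\vartheta-\int\theta=S_2(1)+O(\int|D|^\gamma)$, and we conclude by (4.1) and Lemma 1.

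It remains to treat $2<\gamma\le3$. Let a bar denote averaging over the dyadic intervals of level $m$. Then $V=\bar\mu_3+\varepsilon$, where $\varepsilon(t)=2^m\int_{B_m(t)}dS_3$. On the event of Lemma 1, (2.1) and (4.3) yield

$$
\hat\vartheta-\int_0^1\theta=T_1-T_2+T_3+O(b_n),
$$

where

$$
T_1=S_2(1)-\int_0^1Q_t(V,dS_2),\qquad T_2=\int_0^1Q_t(\varepsilon,\mu_2)\,dt,
$$

$$
T_3=\int_0^1\{Q_t(D,D)-Q_t(\bar\mu_3,\mu_2)\}\,dt .
$$

*The term $T_1$.* Since $n2^{-m}\ge\ell$, (4.1) shows that $\sup|\varepsilon|\le1$ outside an event of probability $Cne^{-c\ell}$. We may therefore replace $V$ in $T_1$ by $\bar\mu_3+\varepsilon1\{|\varepsilon|\le1\}$, which is bounded and $\mathcal F_0^2$-measurable. As $Q_t$ is $\mathcal F^2_t$-predictable, (4.1) gives

$$
P(|T_1|>y/2)\le C(e^{-cny^2}+ne^{-c\ell}).
$$

*The term $T_2$.* Define a matrix $H(t)$ by $H(t)u=2^m\int_{B_m(t)}Q_v(u,\mu_2(v))\,dv$. It is bounded and $\mathcal F^3_0$-measurable, and $T_2=\int_0^1H\,dS_3$. By (4.1), $P(|T_2|>y/2)\le Ce^{-cny^2}$.

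*The term $T_3$.* We work on the event of Lemma 1. By (4.3) and the inequalities of Hölder and Jensen,

$$
\int|Q_t(\bar\mu_3,\mu_2)-Q_t(\bar D,D)|\le C\int\Big(\overline{|D|^2}\,|D|+\overline{|D|}\,|D|^2\Big)\le C\int|D|^3\le Cb_n .
$$

Hence

$$
T_3=\int Q_t(D-\bar D,D-\bar D)\,dt+\int Q_t(D-\bar D,\bar D)\,dt+O(b_n). \tag{4.4}
$$

Because $\tilde\theta$ is constant on intervals of level $m$, we have $|D-\bar D|=|\theta-\bar\theta|\le\omega_m$. By (4.2), the first integral in (4.4) is $O(2^{-2\alpha m})=O(b_n)$.

For the second integral, fix a point $t_B$ in each interval $B$ of level $m$. Then $\int_BQ_{t_B}(D-\bar D,\bar D)\,dt=0$. Within $B$, the map $Q_t$ changes only through the at-risk indicators. Matrix inversion is Lipschitz on symmetric matrices with eigenvalues at least $c_0$, so

$$
\|Q_t-Q_{t_B}\|\le C\,\mathbb P_2|Y(t)-Y(t_B)|,\qquad t\in B.
$$

Each individual leaves the risk set at most once, and therefore $\sum_B\sup_{t\in B}\|Q_t-Q_{t_B}\|\le C$. The second integral is thus $O(2^{-m})=O(\ell/n)$, which is $O(b_n)$ because $\nu\le1$. Combining the three terms proves the theorem. ∎

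### 4.2 Proof of Theorem 3

Throughout this subsection $T^c\equiv1$. Covariate components that are not specified are independent random signs with zero coefficients. In each design below, the specified components are uniformly distributed on a fixed basis of their space. Hence B3, B4 and B6 hold for an absolute constant $L$.

We need two lemmas. The first bounds the distance between mixtures of survival experiments.

**Lemma 2** *Fix the covariate distribution, and let the hazard be $h_*+\sum_l\xi_l$, where $h_*$ is a fixed bounded function and there are at most $k+1$ summands. Consider two priors, under each of which the $\xi_l$ are independent random functions of $(t,x,z)$ with finitely many possible values. Assume that:*

- *$|\xi_l|\le\delta$, and $\xi_l$ vanishes for $t$ outside a fixed interval of length $2/k$;*
- *for each $l$, the mixed moments $E\prod_{i=1}^d\xi_l(t_i,x_i,z_i)$ agree under the two priors for all $d\le d_0$;*
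- *the hazard is at least $1/4$ whenever each $\xi_l$ is zero or a possible value under either prior.*

*If $\varrho=\delta\sqrt{n/k}\le1/2$, then the total variation distance between the two marginal laws of the sample is at most $Ck\varrho^{d_0+1}$, with $C$ absolute.*

**Proof** Change the law of one $\xi_l$ at a time, and condition on the others. It suffices to bound the effect of one change by $C\varrho^{d_0+1}$. Write $\xi=\xi_l$, and let $h$ be the hazard with this summand deleted. For complex $y$ put

$$
\Lambda(y)=\prod_{i=1}^n\Big(1+y\int_0^1\frac{\xi}{h}(t,X_i,Z_i)\,dN_i(t)\Big)\exp\Big(-y\int_0^1Y_i(t)\xi(t,X_i,Z_i)\,dt\Big).
$$

This is an entire function, say $\sum_{d\ge0}\Lambda_d(\xi)y^d$, and $\Lambda(1)$ is the likelihood ratio of $h+\xi$ to $h$.

Let $h_y=h+2\xi\operatorname{Re}y$, so that $|1+y\xi/h|^2h=h_y+|y|^2\xi^2/h$. Under $h$, and given the covariates, the squared modulus of one factor of $\Lambda(y)$ has expectation

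$$
\int_0^1\Big(h_y+\frac{|y|^2\xi^2}h\Big)e^{-\int_0^th_y}dt+e^{-\int_0^1h_y}=1+\int_0^1\frac{|y|^2\xi^2}h\,e^{-\int_0^th_y}dt .
$$

For $|y|=1/\varrho$ we have $|y\xi|\le\sqrt{k/n}$ and $-\int_0^th_y\le4/\sqrt{kn}\le4$. The expectation is then at most $1+8e^4/n$, so $E_h|\Lambda(y)|^2\le C$. Cauchy's formula gives $E_h|\Lambda_d(\xi)|\le C\varrho^d$.

For fixed data, $\Lambda_d(\xi)$ is a homogeneous polynomial of degree $d$ in values and integrals of $\xi$. Its two prior means therefore agree for $d\le d_0$. Summing the bounds for $d>d_0$ completes the proof. ∎

The second lemma matches moments on two lattices while keeping the second moment proportional to the shift between them.

**Lemma 3** *Let $K\ge2$ be an integer and $0<\Delta\le1/K$. There are probability measures $\pi_0$ on $\{-K,\dots,K\}$ and $\pi_1$ on $\{-K,\dots,K\}+\Delta$ with equal moments up to order $2K$ and with second moment at most $CK^2\Delta$.*

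**Proof** Take the nodes $0$ and $\Delta$, and one node $t_i\in\{i,i+\Delta\}$ for each $1\le|i|\le K$. Choose the $t_i$ so that the two lattices alternate when the $2K+2$ nodes are listed in increasing order.

The divided difference weights $c(t)=\prod_{t'\ne t}(t-t')^{-1}$ alternate in sign and annihilate polynomials of degree at most $2K$. The values $|c(t)|$ thus have the same sum on each lattice, and this sum is at least $|c(0)|$. Dividing by it gives $\pi_0$ and $\pi_1$, with equal moments up to order $2K$. The mass at $t_i$ is at most

$$
\Big|\frac{c(t_i)}{c(0)}\Big|=\frac{\Delta}{|t_i-\Delta|}\prod_{j\ne0,i}\frac{|t_j|}{|t_i-t_j|}\le\frac{2\Delta}{|i|}\Big(\frac{K+1}{K-1}\Big)^{2K}\frac{K!^2}{(K+i)!\,(K-i)!}\le\frac{C\Delta}{|i|}.
$$

The bound on the second moment follows by summation. ∎

We shall also use the following fact. If $F$ is constant on each of $k$ equal subintervals of $[0,1]$ and $\alpha\le1/2$, then

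$$
\int_0^{1-u}|F(t+u)-F(t)|^2dt\le4\min(1,ku)\int_0^1F^2\le4(ku)^{2\alpha}\int_0^1F^2 . \tag{4.5}
$$

For $u\le1/k$ this holds because the left side is $u$ times the sum of the squared jumps. For larger $u$ it is immediate.

**Proof of part 1.** Take $Z_1\equiv1$ and $f_1\equiv(a+b)/2$. Let $P_0$ be the law of the sample when $\beta=0$, and let $P_j$ be its law when $\beta_j=\rho$ is the only non-zero coordinate. With $h_j$ the corresponding hazards,

$$
\mathrm{KL}(P_j,P_0)=nE_j\int_0^1Y\{h_j\log(h_j/h_0)-h_j+h_0\}\,dt\le Cn\rho^2 .
$$

For $\rho=c\sqrt{\log q/n}$ with $c$ small, B1 holds and these divergences are at most $(\log q)/10$. Theorem 2.5 of Tsybakov (2009) then bounds the maximal error of any test among $P_0,\dots,P_q$ from below by

$$
\frac{\sqrt q}{1+\sqrt q}\Big(\frac45-\frac1{\sqrt{5\log q}}\Big)\ge\frac1{10}.
$$

These distributions have distinct sets $I_0$, which proves part 1. ∎

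For parts 2 and 3 we construct two priors, indexed by $\iota\in\{0,1\}$. Under each prior $I_0$ is non-random, and it differs between them. If both give probability $1-o(1)$ to $\mathcal P(\rho)$ and the marginal laws of the sample are at total variation distance $o(1)$, then the two average errors of any rule sum to at least $1-o(1)$. It follows that $R_n(\rho)\ge1/2-o(1)$.

**Proof of part 2.**

*The link.* Fix an infinitely differentiable function $\varphi$, supported in $(-1/2,1/2)$, with $\varphi(y)=y+y^2$ for $|y|\le1/4$. For $j\ge3$ put $w_j=4^{-j}$ and $v_j=3\cdot2^{-j-1}$, and let

$$
G(v)=c_*\sum_{j\ge3}w_j^\gamma\sum_{|i|\le2^{j-2}}\varphi\Big(\frac{v-v_j}{w_j}-i\Big).
$$

The $j$th block is supported in $(2^{-j},2^{-j+1})$, so all the summands have disjoint supports in $(0,1/4)$. Let $d=\lceil\gamma\rceil-1$. The $d$th derivative of a summand is $O(w_j^{\gamma-d})$ and has Lipschitz constant $O(w_j^{\gamma-d-1})$. It is therefore $(\gamma-d)$-Hölder, uniformly in $i$ and $j$. By disjointness, $G^{(d)}$ is $(\gamma-d)$-Hölder too.

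Choose $c_*\in(0,1)$ so small that $G$ has Lipschitz constant at most $1/2$, and define $\psi$ on $[-1/2,3]$ by

$$
\psi^{-1}(1+v)=v+G(v). \tag{4.6}
$$

The right side is bi-Lipschitz with smoothness $\gamma$, so $\psi$ satisfies B2. Also $\psi(v)=1+v$ outside $(0,1/4)$, and

$$
G\big(v_j+w_j(i+y)\big)=c_*w_j^\gamma(y+y^2),\qquad |i|\le2^{j-2},\quad|y|\le1/4 . \tag{4.7}
$$

*The parameters.* Let $n$ be large and $K=\lceil\log n\rceil$. Choose $w=w_j$ and $\Delta$ as follows.

(a) If $\nu=\gamma\alpha/(2\alpha+1)$, take $w\le n^{-\alpha/(2\alpha+1)}K^{-2}<4w$ and $\Delta=1/K$.

(b) Otherwise $\nu=2\alpha$ and $\alpha<1/4$. Take $w\le(4K)^{-2}<4w$ and $\Delta=n^{-2\alpha}$.

Put $k=\lceil16K^2w^2n\rceil$. In case (a), $k\le n^{1/(2\alpha+1)}$ and hence $Kwk^\alpha\le1/K$. In both cases $K\le2^{j-2}$, $\Delta\le1/K\le1/8$, $k\le n$, and

$$
k^{2\alpha}w^2K^2\Delta\to0,\qquad w^\gamma\Delta\ge cn^{-\nu}K^{-7}. \tag{4.8}
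$$

Under prior $\iota$, let the variables $U_l$ be independent with the law $\pi_\iota$ of Lemma 3.

In both constructions below, the hazard has the form required by Lemma 2, with $\xi_l$ equal to $wU_l$ times a fixed function with values in $[0,1]$. Since $(K+2)w\le v_j$, all hazards occurring in that lemma are at least one. We may take $\delta=2Kw$ and $d_0=2K$, so $\varrho\le1/2$ and the total variation distance is at most $Cn4^{-K}\to0$. All linear predictors will lie in $[0,3]$, so B1 holds. It remains to exhibit the hazards and check B5 and the signal strength.

*Construction for $\alpha\le1/2$.* Let $Z_1\equiv1$, and let $(X_1,X_2)$ be uniform on $\{(0,0),(1,0),(2,1)\}$. Put $U(t)=U_l$ on the $l$th of $k$ equal subintervals, and $v(t)=v_j+wU(t)$. By (4.7), $G(v(t))$ is the constant $\eta_\iota=\iota c_*w^\gamma(\Delta+\Delta^2)$. Set

$$
f_1(t)=v(t)+\eta_\iota,\qquad\beta_1=1-\eta_\iota,\qquad\beta_2=\eta_\iota .
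$$

The linear predictors at the three design points are $v+G(v)$, $1+v$ and $2+v$. Thus, under both priors,

$$
h(t,x,z)=1+x_1+v_j+wU(t).
$$

The two sets $I_0$ are $\{1\}$ and $\{1,2\}$. By (4.5), Lemma 3, (4.8) and Markov's inequality, B5 holds with prior probability tending to one. By (4.8), the non-zero coefficients exceed $n^{-\nu}(\log n)^{-8}$ for large $n$.

*Construction for $\alpha>1/2$ and $p\ge4$.* We are in case (a), and B5 no longer permits jumps. We use two pairs of components of $f$. While one pair moves between lattice points, the other stays near a lattice point and compensates for the change in $\beta$.

Let $(X_1,Z_1,\dots,Z_4)$ be uniform on five points. At the first four, $X_1=0$ and $(Z_1,\dots,Z_4)$ runs through the unit coordinate vectors. The fifth point is $(1,1,-1,1,-1)$.

Let $\chi$ equal one on $[-3/4,3/4]$ and zero outside $(-1,1)$. Let $\zeta$ equal one on $[-1/4,1/4]$ and zero outside $(-3/4,3/4)$. Interpolate both linearly. For $0\le l\le k$, put $\chi_l(t)=\chi(kt-l)$ and $\zeta_l(t)=\zeta(kt-l)$. Then $\sum_l\zeta_l=1$ on $[0,1]$, and $\chi_l=1$ wherever $\zeta_l>0$. At each $t$, at most one $\chi_l$ of each parity is non-zero. Define

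$$
g_1=v_j+w\sum_{l\text{ even}}\Big(U_l\chi_l+\frac{\zeta_l}8\Big),\qquad g_2=v_j+w\sum_{l\text{ even}}\Big(U_l\chi_l-\frac{\zeta_l}8\Big),
$$

and define $g_3,g_4$ in the same way with odd $l$. Put $f_i=g_i+G(g_i)$. By (4.6), the hazard at the $i$th design point is $1+g_i$ for $i\le4$.

If $\zeta_l(t)=0$ for every even $l$, then $f_1(t)=f_2(t)$. If $\zeta_l(t)>0$ for some even $l$, then (4.7) with $y=\iota\Delta\pm\zeta_l(t)/8$ gives

$$
f_1(t)-f_2(t)=\zeta_l(t)\Big\{\frac w4+c_*w^\gamma\Big(\frac14+\frac{\iota\Delta}2\Big)\Big\}.
$$

The same holds for $f_3-f_4$ with odd $l$. Therefore $f_1-f_2+f_3-f_4$ equals the constant in braces. Set $\beta_1=-\iota c_*w^\gamma\Delta/2$. The linear predictor at the fifth point is then $(w+c_*w^\gamma)/4$ under both priors.

The hazard thus has the required form, with $\xi_l=wU_l\chi_l$ at the pair of design points matching the parity of $l$, and $\xi_l=0$ at the others. The two sets $I_0$ are $\emptyset$ and $\{1\}$, and (4.8) gives the signal strength. Finally,

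$$
|f(t+u)-f(t)|\le CKw\min(1,ku)\le CKwk^\alpha u^\alpha\le Cu^\alpha/K,
$$

so B5 holds for large $n$. ∎

**Proof of part 3.** Put $\rho=n^{-\nu'}$. Choose $\eta>0$ with $2\alpha(1+\eta)<\nu'$, and let $k=\lceil n^{1+\eta}\rceil$. Fix an integer $d_0$ with $(d_0+1)\eta/2>1+\eta$. Constants may now depend on $d_0$.

Let $(X_1,Z_1)$ be uniform on $\{(0,1),(1,\sqrt2)\}$. When $f_1(t)=u$, the two hazards are $e^u$ and $e^{\beta_1+\sqrt2u}$. Let $\Phi_{\beta_1}(u)$ be the vector of all monomials of degree at most $d_0$ in these two numbers. Since $\sqrt2$ is irrational, the coordinates of $\Phi_0$ are exponentials with distinct exponents, and so are linearly independent on $[0,1/2]$. We can therefore choose points $u_i\in(0,1/2]$ such that the vectors $\Phi_0(u_i)$ form a basis.

There is a constant $C_2$ such that, for every probability measure $\pi$ on $[0,1/2]$,

$$
\int(\Phi_\rho-\Phi_0)\,d\pi=\sum_ic_i(\pi)\Phi_0(u_i),\qquad|c_i(\pi)|\le C_2\rho .
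$$

The constant monomial shows that $\sum_ic_i(\pi)=0$. For large $n$, let $\pi_1$ put mass $C_2\rho$ at each $u_i$ and the remaining mass at zero. Obtain $\pi_0$ from $\pi_1$ by adding $c_i(\pi_1)$ to the mass at $u_i$. Then $\pi_0$ is a probability measure, and $\int\Phi_0\,d\pi_0=\int\Phi_\rho\,d\pi_1$.

Under prior $\iota$, take $\beta_1=\iota\rho$, and let $f_1$ have independent values with law $\pi_\iota$ on $k$ equal subintervals. Condition B1 holds for large $n$. The prior mean of $k^{2\alpha}\int f_1^2$ is $O(k^{2\alpha}\rho)=o(1)$, so by (4.5) Condition B5 holds with prior probability tending to one. Lemma 2 applies with $h_*=1$ and $\delta=2$, and bounds the total variation distance by $Ck(2n^{-\eta/2})^{d_0+1}\to0$. ∎

## References

Aalen, O. O. (1980). A model for nonparametric regression analysis of counting processes. *Lecture Notes in Statistics* **2**, 1–25. Springer.

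Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092–3120.

Bunea, F. (2004). Consistent covariate selection and post model selection inference in semiparametric regression. *Ann. Statist.* **32**, 898–927.

Bunea, F. and McKeague, I. W. (2005). Covariate selection for semiparametric hazard function regression models. *J. Multivariate Anal.* **92**, 186–204.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

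Fan, J. and Li, R. (2002). Variable selection for Cox's proportional hazards model and frailty model. *Ann. Statist.* **30**, 74–99.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* **177**, 1243–1294.

Honda, T. and Yabe, R. (2017). Variable selection and structure identification for varying coefficient Cox models. *J. Multivariate Anal.* **161**, 103–122.

Ibragimov, I. A., Nemirovskii, A. S. and Khas'minskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* **31**, 391–406.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929–947.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

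Lin, W. and Lv, J. (2013). High-dimensional sparse additive hazards regression. *J. Amer. Statist. Assoc.* **108**, 247–264.

Martinussen, T., Scheike, T. H. and Skovgaard, I. M. (2002). Efficient estimation of fixed and time-varying covariate effects in multiplicative intensity models. *Scand. J. Statist.* **29**, 57–74.

McKeague, I. W. and Sasieni, P. D. (1994). A partly parametric additive risk model. *Biometrika* **81**, 501–514.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Tian, L., Zucker, D. and Wei, L. J. (2005). On the Cox model with time-varying regression coefficients. *J. Amer. Statist. Assoc.* **100**, 172–183.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23**, 1779–1801.
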